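# NONPARAMETRIC AUTOREGRESSION WITH MULTIPLICATIVE OR ADDITIVE VOLATILITY: THE DETECTION BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonparametric autoregression with several lags, the volatility is usually taken to be either a sum or a product of univariate functions. We ask how long a series is needed to tell which. Let $a\ge b$ be the sizes of the two largest lag effects, measured by marginal integration. Suppose that the number of lags is fixed, the unknown mean is additive, the volatility is bounded away from zero, a standard growth condition holds, and all components have a known Hölder smoothness $s>1/2$. For Gaussian innovations and $a$ below a fixed constant, the two structures can be told apart from $n$ observations if and only if
$$\kappa_n=na^2b^2\min(1,nb^{2+1/s})\to\infty .$$
The Box–Cox exponent that joins them has minimax risk of order $\min(1,\kappa_n^{-1/2})$. One procedure attains these rates without knowing $a$, $b$ or the relevant lags, and its test statistic is asymptotically standard normal uniformly over the null hypothesis. The upper bounds also hold for non-Gaussian innovations that have all moments and a bounded density that is locally bounded away from zero.

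**Keywords.** Additive mean; Box–Cox link; marginal integration; minimax testing; multiplicative volatility; Tukey's test.

## 1. INTRODUCTION

Nonparametric estimation of a volatility function of several lags requires some structure. ARCH models add the contributions of the lags. Yang *et al.* (1999) argued that it is more appropriate to multiply them, and estimated a multiplicative volatility jointly with an additive mean. Their reasons were positivity and ease of interpretation. In this paper we ask when the data themselves can make the choice.

The two structures coincide when only one lag matters, and they are close when the lag effects are weak. The answer must therefore depend on the strength of those effects. We consider the model
$$Y_t=m(X_t)+v(X_t)^{1/2}\xi_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-d}),\tag{1.1}$$
where $d\ge2$ is fixed and the $\xi_t$ are i.i.d., each independent of the past. The two structures are joined by the transformations of Box and Cox (1964),
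$$G_\lambda(z)=(z^\lambda-1)/\lambda\quad(0<\lambda\le1),\qquad G_0(z)=\log z .$$
If $G_\lambda(v)$ is additive, then $\lambda=1$ gives additive volatility, $\lambda=1/2$ an additive standard deviation, and $\lambda=0$ multiplicative volatility. Higgins and Bera (1992) used this device for parametric ARCH models.

The structure is imposed only on a cube, which we take to be $Q=[0,1]^d$. Fix $B\ge2$, $0\le\theta<1$ and $s>0$. The Hölder norm of order $s$ is the sum of the suprema of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant, with exponent $s+1-\lceil s\rceil$, of the last of them. We assume the following.

**(A1)** $E\xi_t=0$, $E\xi_t^2=1$, and all moments of $\xi_t$ are finite. Its density is bounded, and is bounded away from zero on compact sets.

**(A2)** For all $x\in\mathbb R^d$, $v(x)\ge1/B$ and
$$|m(x)|+v(x)^{1/2}E|\xi_t|\le B+\frac\theta d\sum_{j=1}^d|x_j| .$$

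**(A3)** On $Q$ we have $v\le B$ and, for some $\lambda\in[0,1]$,
$$m(x)=\sum_{j=1}^dm_j(x_j),\qquad G_\lambda\{v(x)\}=\sum_{j=1}^dg_j(x_j),$$
where the $m_j$ and $g_j$ have Hölder norms of order $s$ at most $B$.

The growth condition in (A2) is a global form of the one in Yang *et al.* (1999). The law of $\xi_t$ is fixed but unknown. Throughout, $c$ and $C$ denote positive constants that depend only on this law and on $d,s,B,\theta$. Let $\mathcal P$ be the transition kernel of $\{X_t\}$, and put $V(x)=1+\sum_j|x_j|$. The next lemma is standard.

**LEMMA 1.1.** *Under (A1) and (A2), $\mathcal P^d(x,\cdot)$ has a density bounded by $C$. There is a unique stationary law $\pi$, its density $\varphi$ satisfies $c\le\varphi\le C$ on $Q$, and*
$$\int V\,d\pi\le C,\qquad\|\mathcal P^k(x,\cdot)-\pi\|_{\rm TV}\le CV(x)e^{-ck}.$$

We observe $(X_t,Y_t)$, $1\le t\le n$, from the stationary process. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure on $Q$ or $[0,1]$, and suprema are over the same sets. Following Tjøstheim and Auestad (1994) and Linton and Nielsen (1995), we measure the effect of lag $j$ by the centred marginal integral
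$$F_j(x_j)=\int_{[0,1]^{d-1}}v(x)\prod_{k\ne j}dx_k-\int_Qv(x)\,dx,\qquad a_j=\|F_j\|.\tag{1.2}$$
Let $a(v)\ge b(v)$ be the two largest of $a_1,\dots,a_d$. We show that for $s>1/2$ the problem is governed by
$$\kappa_n(a,b)=na^2b^2\min(1,\,nb^{2+1/s}).\tag{1.3}$$
Informally, the two structures differ by an interaction of size $ab$, which accounts for the factor $na^2b^2$. The interaction is shaped like the product of the two lag effects. The second factor in (1.3) is the squared correlation that can be achieved between the weaker effect and an estimate of it.

Testing an interaction in the direction of the product of the main effects is the idea of Tukey (1949). Eubank *et al.* (1995) studied nonparametric versions, including their power against local alternatives in a fixed direction. See also Chen *et al.* (1995) for autoregression and Maity *et al.* (2009) for semiparametric regression. Tests against general interactions were given by Sperlich *et al.* (2002) and, for volatility, by Levine and Li (2012). Against unrestricted smooth alternatives, the minimax rate for testing additivity is the $d$-dimensional one (Abramovich *et al.*, 2009).

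Kim and Linton (2004) estimated additive volatility models with a known link. For a fixed regression model, link or transformation parameters were estimated at the rate $n^{-1/2}$ by Gozalo and Linton (2001) and Linton *et al.* (2008). Horowitz and Mammen (2007) estimated a nonparametric link, assuming that two fixed components are nonconstant. These results do not say how far from constant the components must be. To our knowledge the boundary (1.3) is new, also in regression.

Section 2 defines the procedure and states the upper and lower bounds. Section 3 applies them to the choice between additive and multiplicative volatility. The proofs are in Section 4.

## 2. THE ESTIMATORS

Let $s>1/2$ and put
$$J=n^{1/(2s+1)},\quad K=J^2,\quad r_n=n^{-2s/(4s+1)},\quad\varepsilon=\frac{2s-1}{8s+4},\quad R=\lceil1/\varepsilon\rceil .$$
We need a linear space that approximates both sums and products, and we use the sparse grids of Smolyak (1963). For $l=1,2,4,\dots$ let $P_l$ be the orthogonal projection of $L_2[0,1]$ onto the piecewise polynomials of degree at most $\lceil s\rceil$ on $l$ equal cells. Put $\Delta_1=P_1$, $\Delta_l=P_l-P_{l/2}$ and
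$$\Pi_K=\sum_{l_1\cdots l_d\le K}\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d},$$
and define $\Pi_J$ likewise. Let $S$ be the range of the projection $\Pi_K$, its elements being extended by zero outside $Q$. Define $k_x\in S$ by $\langle k_x,f\rangle=f(x)$ for all $f\in S$.

Take from the sample $5R+1$ blocks of $N=\lfloor n/(10R+2)\rfloor$ consecutive times, separated by gaps of length $N$. The first block gives the empirical Gram operator on $S$,
$$\hat\Gamma f=N^{-1}\sum_tf(X_t)k_{X_t},$$
which we replace by the identity if it is singular. The other blocks form five groups of $R$. The *fit* of responses $Z_t$ on a group is $\hat u=\hat u_R$, where $\hat u_0=0$ and
$$\hat u_i=\hat u_{i-1}+\hat\Gamma^{-1}N^{-1}\sum_{t\in\text{block }i}\{Z_t-\hat u_{i-1}(X_t)\}k_{X_t}.\tag{2.1}$$
These are Newton steps for least squares, each taken on fresh data. Separate subsamples reduce bias here, as they do in Newey and Robins (2018). Each of the five fits below uses its own group.

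*Step 1.* Let $\hat m$ be the fit of $Y_t$, and put $\tilde m=\Pi_J\hat m$.

*Step 2.* Let $\hat v^{(1)},\hat v^{(2)},\hat v^{(3)}$ be three fits of $\{Y_t-\tilde m(X_t)\}^2$, with centred marginal integrals $\hat F_j^{(i)}$ as in (1.2). Put $\tilde v=\max(\Pi_J\hat v^{(1)},1/B)$.

*Step 3.* Let $L$ be the smallest power of two with $L^{-s}\le r_n$. In the spirit of Bickel and Ritov (1988), estimate $a_j^2$ by
$$\hat a_j^2=\max\{\langle P_L\hat F_j^{(1)},P_L\hat F_j^{(2)}\rangle,\ r_n^2\}.$$
Let $\alpha$ and $\beta$ index the largest and second largest $\hat a_j$, ties being broken by index. Let $l_j$ be the smallest of $1,2,4,\dots$ with $l_j^{-s}\le\tau\hat a_j$. The constant $\tau=\tau(d,s,B)$ is fixed after Lemma 4.2. Put
$$h_j=P_{l_j}\hat F_j^{(3)},\qquad H_0(x)=h_\alpha(x_\alpha)h_\beta(x_\beta),\qquad H=\Pi_KH_0 .$$
If $\Pi_KH_0=0$, take $H(x)=(x_1-\frac12)(x_2-\frac12)$ instead.

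*Step 4.* For a trial exponent $\mu\in[0,1]$ put
$$W_t=\tilde v(X_t)^{\mu-1}[\{Y_t-\tilde m(X_t)\}^2-\tilde v(X_t)].$$
Let $\hat u^\mu$ be the fit of $G_\mu\{\tilde v(X_t)\}+W_t$ on the fifth group. It estimates $G_\mu(v)$. With $w=\hat\Gamma^{-1}H$, define
$$T(\mu)=\frac{\langle\hat u^\mu,H\rangle}{\hat\sigma},\qquad\hat\sigma^2=N^{-2}\sum_{t\in\text{last block}}w(X_t)^2W_t^2 .\tag{2.2}$$
Here $0/0=0$, and otherwise $x/0=\pm\infty$ according to the sign of $x$. The estimator of $\lambda$ is
$$\hat\lambda=\int_0^1\mathbf 1\{T(\mu)<0\}\,d\mu .$$

The procedure depends only on $d$, $s$ and $B$. Our first theorem calibrates the test. It requires no lag to be relevant.

**THEOREM 1.** *Let $s>1/2$ and assume (A1). As $n\to\infty$, $T(\lambda)$ converges in distribution to $N(0,1)$, uniformly over all $(m,v,\lambda)$ that satisfy (A2) and (A3).*

The second theorem bounds the power of the test and the risk of the estimator.

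**THEOREM 2.** *Let $s>1/2$, assume (A1)–(A3), and put $\kappa=\kappa_n\{a(v),b(v)\}$. For all $n\ge10R+2$, $\mu\in[0,1]\setminus\{\lambda\}$ and $z\ge0$,*
$$\Pr\{\operatorname{sign}(\mu-\lambda)\,T(\mu)\le z\}\le\frac{C(1+z^2)}{(\mu-\lambda)^2\kappa}.\tag{2.3}$$
*Furthermore,*
$$E|\hat\lambda-\lambda|\le C\min(1,\kappa^{-1/2}).\tag{2.4}$$

The last theorem shows that these rates cannot be improved. Let $\mathcal M_\lambda(a,b)$ be the set of pairs $(m,v)$ that satisfy (A2) and (A3) with exponent $\lambda$ and have $a(v)\ge a$ and $b(v)\ge b$.

**THEOREM 3.** *Let $\xi_t$ be standard normal and let $s>0$. There is a constant $c_0\in(0,1)$ such that the following holds for all $n$ and all $0<b\le a\le c_0$, with $\kappa=\kappa_n(a,b)$. For $\lambda\ne\mu$ and any test of $\mathcal M_\lambda(a,b)$ against $\mathcal M_\mu(a,b)$, the two maximal error probabilities have sum at least*
$$1-(1-e^{-\mathcal K})^{1/2}-Cb,\qquad\mathcal K=C(\lambda-\mu)^2(\kappa+na^2b^4).\tag{2.5}$$
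*If $s>1/2$, then, with the infimum taken over all estimators,*
$$c\min(1,\kappa^{-1/2})\le\inf_{\tilde\lambda}\ \sup_{0\le\lambda\le1}\ \sup_{\mathcal M_\lambda(a,b)}E|\tilde\lambda-\lambda|\le C\min(1,\kappa^{-1/2}).\tag{2.6}$$

The lower bounds are proved with $m=0$, with the two relevant lags known, and with the stronger component known. Ignorance of these therefore costs at most a constant factor in (2.6). The extra term in (2.5) satisfies
$$na^2b^4\le\max(\kappa,1)\qquad(s\ge1/4).\tag{2.7}$$
Indeed, it is at most $\kappa$ if $nb^{1/s}\ge1$, and at most $n^{1-4s}$ otherwise.

## 3. AN APPLICATION

We return to the choice between a sum and a product.

**COROLLARY.** *Let $\xi_t$ be standard normal, $s>1/2$ and $0<b_n\le a_n\le c_0$. There are tests of $\mathcal M_1(a_n,b_n)$ against $\mathcal M_0(a_n,b_n)$ whose two maximal error probabilities tend to zero if and only if $\kappa_n(a_n,b_n)\to\infty$.*

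For sufficiency, decide by the sign of $T(1/2)$ and use (2.3). If $\kappa_n$ is bounded along a subsequence, then $b_n\to0$ along it, and (2.5) and (2.7) keep the sum of the errors away from zero.

The boundary has two parts, which meet at the univariate estimation rate $n^{-s/(2s+1)}$ of Stone (1985).

When $b$ is above that rate, the condition is $ab\gg n^{-1/2}$. This is the parametric condition, although both hypotheses are infinite-dimensional and the shapes of the lag effects are unknown. Two lags of comparable strength suffice as soon as their effects are of larger order than $n^{-1/4}$.

When $b$ is below that rate, the condition is $ab^{2+1/(2s)}\gg n^{-1}$. The weaker effect is then smaller than the minimax error of estimating it, and yet the way in which it enters the volatility can still be determined. If $a$ is of constant order, the condition becomes $b\gg r_n$. This is the rate of Ingster (1993) for detecting a univariate signal at all.

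For example, let $s=2$, $a\asymp n^{-x}$ and $b\asymp n^{-y}$ with $0\le x\le y$. The structure can be determined exactly when $x+y<1/2$ and $x+9y/4<1$.

The result can also be expressed through a distance. A multiplicative volatility equals $\bar v\prod_j(1+F_j/\bar v)$ on $Q$, where $\bar v=\int_Qv$. Its $L_2(Q)$ distance $\varrho$ from the additive functions therefore satisfies
$$\varrho^2=\sum_{I\subset\{1,\dots,d\},\,|I|\ge2}\bar v^{\,2-2|I|}\prod_{j\in I}a_j^2\asymp a(v)^2b(v)^2 .$$
Since $b(v)\ge c\varrho$, we have $\kappa\ge c\min(n\varrho^2,n^2\varrho^{4+1/s})$. Hence the test that rejects additivity for large $T(1)$ is uniformly consistent against multiplicative alternatives with $\varrho/r_n\to\infty$, whatever the fixed number of lags. Theorem 3 with $a=c_0$ shows that $r_n$ is the minimax separation rate. If the two leading effects are comparable, $n^{1/2}\varrho\to\infty$ is enough.

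Some smoothness is needed for this parametric rate. If $s<1/2$ and $ab=O(n^{-1/2})$, then $b=O(n^{-1/4})$ and $\kappa+na^2b^4\to0$. By (2.5), no test then does asymptotically better than guessing. We do not determine the boundary for $s\le1/2$. Our results also concern rates only, and the sample splitting has not been designed to give good constants.

## 4. PROOFS

Write $\mathcal F_t=\sigma(Y_i:i\le t)$ and $|U|_q=(E|U|^q)^{1/q}$ for $q\ge2$. Constants $C_q$ may also depend on $q$. Until the proof of Theorem 3 we assume that $s>1/2$ and that $n$ is large. For bounded $n$, Theorem 2 is trivial because $\kappa\le B^4n$. Note that $\varepsilon<1/4$ and
$$K/n=n^{-4\varepsilon},\qquad K^{-s}=J^{-2s}=J/n=n^{-1/2-2\varepsilon}.\tag{4.1}$$

**PROOF OF LEMMA 1.1.** The conditional density of $Y_t$ given the past is bounded by $C$. It is bounded below on $[0,1]$ when $X_t$ lies in a bounded set. Multiplying $d$ such densities shows that $\mathcal P^d(x,\cdot)$ has a bounded density, which is bounded below on $Q$ uniformly for $x$ in a bounded set.

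For $V_0(x)=1+\sum_j\{1-(j-1)/d\}|x_j|$ we have $V/d\le V_0\le V$, and (A2) gives
$$\mathcal PV_0\le\{1-(1-\theta)/d\}V_0+B+1 .$$
By Harris's theorem (Hairer and Mattingly, 2011), a geometric drift inequality and a minorization on each sublevel set give a unique invariant law and the stated geometric bound. The constants depend only on those in the two conditions. We apply this to $\mathcal P^d$. The drift inequality also bounds $\int V\,d\pi$, and $\pi=\pi\mathcal P^d$ then gives the bounds on $\varphi$. ∎

By Lemma 1.1, the joint law of the blocks is within $Ce^{-cN}$ in total variation of the law of independent stationary stretches. We therefore treat the blocks as independent. Events of probability $O(1/n)$ can be neglected in Theorem 1 and, since $\kappa\le B^4n$, in (2.3).

**LEMMA 4.1.** *Let $U_t=U(X_t,\xi_t)$, where $|U(x,z)|\le|f(x)|(1+z^4)$ and $f$ vanishes outside $Q$. Then*
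$$\Big|N^{-1}\sum_{t=1}^NU_t-EU_1\Big|_q\le C_q(N^{-1/2}\|f\|+N^{-1}\|f\|_\infty).$$

**PROOF.** For martingale differences $\chi_i$, Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that
$$E\Big|\sum\chi_i\Big|^q\le C_q\Big[E\Big\{\sum E(\chi_i^2\mid\text{past})\Big\}^{q/2}+\sum E|\chi_i|^q\Big].$$
By Lemma 1.1, $E(U_t\mid\mathcal F_{t-d-1})=g(X_{t-d})$ with $|g|\le C\|f\|$ everywhere. Along each residue class modulo $d+1$, the variables $U_t-g(X_{t-d})$ are martingale differences. Their conditional variances are at most $C\|f\|^2$, and their $q$th moments are at most $C_q\|f\|^2\|f\|_\infty^{q-2}$. Their sum therefore has $q$-norm at most $C_q(N^{1/2}\|f\|+\|f\|_\infty)$.

Next put $g^*=\sum_{k\ge0}(\mathcal P^kg-\int g\,d\pi)$. Then
$$|g^*|\le C\|f\|\sum_k\min(1,Ve^{-ck})\le C\|f\|(1+\log V),$$
so $|g^*(X_t)|_q\le C_q\|f\|$. Since $g-\int g\,d\pi=g^*-\mathcal Pg^*$, the centred sum of the $g(X_{t-d})$ consists of two boundary terms and a martingale with increments $g^*(X_{t+1})-\mathcal Pg^*(X_t)$. Its $q$-norm is at most $C_qN^{1/2}\|f\|$. ∎

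Define $\Gamma$ on $S$ by $\langle\Gamma f,g\rangle=\int_Qfg\varphi$. Its spectrum lies in $[c,C]$.

**LEMMA 4.2.** *Let $K'\in\{J,K\}$.*

*(i) Every $f$ in the range of $\Pi_{K'}$ satisfies $\|f\|_\infty^2\le CK'(\log n)^d\|f\|^2$ and $\|f\|_\infty^q\le C_qn^d\int_Q|f|^q$.*

*(ii) If $u$ is $m$, $v$ or $G_\mu(v)$, then $\|u-\Pi_{K'}u\|_\infty\le CK'^{-s}(\log n)^d$. Also $\|F_j-P_lF_j\|\le C_0l^{-s}$, where $C_0=C_0(d,s,B)$.*

*(iii) With probability at least $1-C/n$, the empirical Gram operator of a block is within $n^{-\varepsilon}$ of $\Gamma$ in operator norm.*

**PROOF.** (i) The kernel of $\Delta_l$ is at most $Cl$ on the diagonal, and $\Pi_{K'}$ has at most $C(\log n)^d$ terms. This gives the first bound. The second holds because $f$ is a polynomial of bounded degree on each of at most $n^d$ equal cubes.

(ii) For univariate $f$, both $\|\Delta_lf\|_\infty$ and $\|f-P_lf\|_\infty$ are at most $Cl^{-s}$ times the Hölder norm of $f$. This settles the cases of $m$ and $F_j$.

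The function $\Psi=G_\mu\circ G_\lambda^{-1}$ extends from $G_\lambda([1/B,B])$ to a smooth compactly supported function, with bounds that are uniform in $\lambda$ and $\mu$. Fourier inversion gives
$$G_\mu\{v(x)\}=\int\hat\Psi(y)\prod_je^{iyg_j(x_j)}\,dy ,$$
where $\hat\Psi$ decreases faster than any power. The Hölder norm of $e^{iyg_j}$ is at most $C(1+|y|)^{s+1}$. Hence
$$\|\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d}G_\mu(v)\|_\infty\le C(l_1\cdots l_d)^{-s}.$$
Summing over $l_1\cdots l_d>K'$ proves the claim for $G_\mu(v)$, and so for $v=1+G_1(v)$.

(iii) We argue as Chen and Christensen (2015) do. Split the block into residue classes modulo $\lceil\log^2n\rceil$. By Lemma 1.1, each class is within $C/n^2$ in total variation of an i.i.d. sample, of size $N'\asymp n/\log^2n$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) concerns i.i.d. centred symmetric matrices. If their dimension, their norm and the norm of their second moment are all at most $D$, then their average exceeds $x\le1$ in norm with probability at most $2D\exp\{-N'x^2/(3D)\}$. By (i) and (4.1), this applies to $k_{X_t}\otimes k_{X_t}-\Gamma$ with $D=Cn^{1-3\varepsilon}$. Take $x=n^{-\varepsilon}$. ∎

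We now fix $\gamma=B^{-8}/20$ and $\tau=\gamma/(2C_0)$. The main property of a fit will be that its error $e$ satisfies
$$|\langle e,h\rangle|_q\le C_qn^{-1/2}\|h\|\quad\text{for all nonrandom }h\text{ and all }q.\tag{4.2}$$
This has two consequences. For a nonrandom Hilbert–Schmidt operator $M$, expansion in an orthonormal basis and Minkowski's inequality give
$$\big|\,\|Me\|\,\big|_q\le C_qn^{-1/2}\|M\|_{\rm HS}.\tag{4.3}$$
Also, Lemma 4.2(i) gives $E\|\Pi_{K'}e\|_\infty^q\le C_qn^d\{K'(\log n)^d/n\}^{q/2}$. Hence, for large $q$ and therefore for all $q$,
$$\big|\,\|\Pi_{K'}e\|_\infty\big|_q\le C_qn^{\varepsilon/4}(K'/n)^{1/2}.\tag{4.4}$$

**LEMMA 4.3.** *Fix $\hat\Gamma$ within $n^{-\varepsilon}$ of $\Gamma$. Let $u$ be $m$, $v$ or $G_\mu(v)$. Let $Z_t$ be a nonrandom function of $(X_t,Y_t)$ such that, when $X_t\in Q$,*
$$|Z_t|\le C(1+\xi_t^2),\qquad|E(Z_t\mid X_t)-u(X_t)|\le Cn^{-1/2-\varepsilon}.$$
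*After the fit $\hat u\in S$ is altered on an event of probability at most $C/n$, the error $\hat u-u$ satisfies (4.2). Moreover, $\|\Pi_J\hat u-u\|_\infty^2\le n^{-1/2-\varepsilon}$ with probability at least $1-C/n$.*

**PROOF.** Let $u^*$ be the projection of $E(Z_t\mid X_t=\cdot)$ onto $S$ in $L_2(Q,\varphi)$. Comparing $u^*$ with $\Pi_Ku$ and using Lemma 4.2(i) and (ii), we find
$$\|u^*-u\|\le Cn^{-1/2-\varepsilon},\qquad\|u^*-u\|_\infty\le Cn^{-\varepsilon}.\tag{4.5}$$
Let $u^*+e_i$ be the sequence produced by (2.1) when it is started from $u^*$, so that $e_0=0$. The recursion is affine. With $\hat\Gamma_i$ the Gram operator of block $i$,
$$\hat u-u^*-e_R=-(I-\hat\Gamma^{-1}\hat\Gamma_R)\cdots(I-\hat\Gamma^{-1}\hat\Gamma_1)u^* .$$
By Lemma 4.2(iii), the right side has norm at most $Cn^{-R\varepsilon}\le C/n$, except on an event of probability at most $C/n$. On that event replace $\hat u$ by $u^*+e_R$. Then, in all cases,
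$$\|\hat u-u-e_R\|\le Cn^{-1/2-\varepsilon}.\tag{4.6}$$

Put $A=I-\hat\Gamma^{-1}\Gamma$, which has norm at most $Cn^{-\varepsilon}$. Let $\mathbb G_i$ denote the average over block $i$ minus its expectation given the earlier blocks. Since $E[\{Z_t-u^*(X_t)\}k_{X_t}]=0$, we have for $h\in S$
$$\langle e_i,h\rangle=\langle e_{i-1},A^*h\rangle+\mathbb G_i\big[(\hat\Gamma^{-1}h)(X_t)\{Z_t-u^*(X_t)-e_{i-1}(X_t)\}\big].\tag{4.7}$$
Suppose that $e_{i-1}$ satisfies (4.2). Since $e_{i-1}\in S$, (4.4) gives
$$\big|\,\|e_{i-1}\|_\infty\big|_q\le C_qn^{-\varepsilon}.\tag{4.8}$$
We have $\|\hat\Gamma^{-1}h\|_\infty\le Cn^{1/2}\|h\|$. By Lemma 4.1, the last term of (4.7) therefore has conditional $q$-norm at most $C_q(1+\|e_{i-1}\|_\infty)n^{-1/2}\|h\|$. So $e_i$ satisfies (4.2), first for $h\in S$ and then, by projection, for all $h$.

By induction over the fixed number $R$ of steps, and by (4.6), $\hat u-u$ satisfies (4.2). The last assertion follows from Lemma 4.2(ii), (4.1), (4.4) and Markov's inequality with $q$ large. ∎

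We apply Lemma 4.3 to the five fits in turn, conditionally on the earlier ones, and work with the altered fits. In Step 2 the response has conditional mean $v+(\tilde m-m)^2$. Thus, outside an event of probability $O(1/n)$,
$$\|\hat\Gamma-\Gamma\|\le n^{-\varepsilon},\qquad\|\tilde m-m\|_\infty^2\le n^{-1/2-\varepsilon},\qquad\|\tilde v-v\|_\infty^2\le n^{-1/2-\varepsilon}.\tag{4.9}$$
In Step 4 the conditional mean of the response is then
$$G_\mu(\tilde v)+G_\mu'(\tilde v)\{v-\tilde v+(\tilde m-m)^2\}=G_\mu(v)+O(n^{-1/2-\varepsilon}).$$
So Lemma 4.3 applies to $\hat u^\mu$ with $u=G_\mu(v)$.

The next lemma shows that a wrong exponent produces an interaction of known sign in Tukey's direction.

**LEMMA 4.4.** *Let $j\ne k$ and $\mu\ne\lambda$. There is an operator $M$ on $L_2[0,1]$ such that*
$$\int_QG_\mu\{v(x)\}h(x_j)h'(x_k)\,dx=(\mu-\lambda)\langle h,Mh'\rangle$$
*whenever $\int h=\int h'=0$, and*
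$$\|M\|_{\rm HS}\le2B^4a_ja_k,\qquad\langle F_j,MF_k\rangle\ge B^{-4}a_j^2a_k^2 .$$

**PROOF.** Let $x$ and $x'$ be independent and uniform on $Q$. Let $\nabla_jf$ be $f(x)$ minus its value when $x_j$ is replaced by $x_j'$, and put $u=G_\mu(v)$.

At the point $G_\lambda(z)$, the derivative of $G_\lambda^{-1}$ is $z^{1-\lambda}$, and the second derivative of $G_\mu\circ G_\lambda^{-1}$ is $(\mu-\lambda)z^{\mu-2\lambda}$. Hence $\nabla_jF_j$ equals $\nabla_jg_j$ times a factor in $[B^{-1},B]$. Likewise $\nabla_j\nabla_ku$ equals $(\mu-\lambda)\nabla_jg_j\nabla_kg_k$ times a factor in $[B^{-2},B^2]$. Therefore
$$\nabla_j\nabla_ku=(\mu-\lambda)\,\zeta\,\nabla_jF_j\,\nabla_kF_k,\qquad B^{-4}\le\zeta\le B^4.$$
Let $M$ have the kernel $E(\zeta\nabla_jF_j\nabla_kF_k\mid x_j,x_k)$. For centred $h$ and $h'$,
$$E\{u\,h(x_j)h'(x_k)\}=E\{\nabla_j\nabla_ku\;h(x_j)h'(x_k)\}=\tfrac14E(\nabla_j\nabla_ku\,\nabla_jh\,\nabla_kh').$$
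All three assertions follow, because $E(\nabla_jF_j)^2=2a_j^2$. ∎

**PROOF OF THEOREM 1.** Take $\mu=\lambda$ and condition on all blocks outside the fifth group, assuming (4.9). The statistic is unchanged when $H$ is multiplied by a positive number, so let $\|H\|=1$. Then $c\le\|w\|\le C$ and $\|w\|_\infty^2\le Cn^{1-3\varepsilon}$.

The operators $\Delta_l$ preserve the property of having integral zero. So $H$ is a sum of products of two centred functions of different coordinates, and it is orthogonal to the additive function $u=G_\lambda(v)$.

By (4.5) and (4.9), when $X_t\in Q$, both $W_t$ and $Z_t-u^*(X_t)$ differ from $v(X_t)^\lambda(\xi_t^2-1)$ by at most $Cn^{-\varepsilon}(1+\xi_t^2)$. Now use (4.6), and (4.7) with $i=R$. The term $\langle e_{R-1},A^*H\rangle$ is $O_p(n^{-1/2-\varepsilon})$ by (4.2). The remainder inside $\mathbb G_R$ contributes the same order, by Lemma 4.1 and (4.8). Thus
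$$N^{1/2}\langle\hat u^\lambda,H\rangle=N^{-1/2}\sum_t\chi_t+O_p(n^{-\varepsilon}),\qquad\chi_t=w(X_t)v(X_t)^\lambda(\xi_t^2-1),$$
the sum being over the last block.

The $\chi_t$ are martingale differences, with $\sigma^2=E\chi_t^2\in[c,C]$ and $E\chi_t^4\le C\|w\|_\infty^2=o(N)$. Lemma 4.1 with $f=Cw^2$ gives
$$N^{-1}\sum_tE(\chi_t^2\mid\mathcal F_{t-1})=\sigma^2+o_p(1),\qquad N\hat\sigma^2=\sigma^2+o_p(1).$$
Convergence of the conditional variance and Lyapunov's condition give asymptotic normality (Hall and Heyde, 1980, Corollary 3.1). The argument applies along any sequence of models and of conditioning values satisfying (4.9). The convergence is therefore uniform. ∎

**PROOF OF THEOREM 2.** Write $a=a(v)$, $b=b(v)$ and $\delta=|\mu-\lambda|$. We have
$$\kappa\le na^4,\qquad\kappa\le B^2nb^2,\qquad\kappa\le B^2(b/r_n)^{4+1/s}.$$
We may assume $\kappa\ge B^2$. Then $a\ge n^{-1/4}$, $b\ge r_n$ and $(r_n/b)^6\le B^2/\kappa$. Events of probability $O(1/\kappa)$ can be neglected in (2.3).

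Condition on $\hat\Gamma$ and $\tilde m$ satisfying (4.9). The errors $\eta_j^{(i)}=\hat F_j^{(i)}-F_j$ satisfy (4.2) in $L_2[0,1]$, and they are independent for different $i$.

*Selection of the lags.* The inner product in Step 3 equals
$$a_j^2-\|F_j-P_LF_j\|^2+\langle P_LF_j,\eta_j^{(1)}+\eta_j^{(2)}\rangle+\langle P_L\eta_j^{(1)},\eta_j^{(2)}\rangle .$$
By (4.2), (4.3) and independence,
$$|\hat a_j^2-a_j^2|_6\le C(r_n^2+a_jn^{-1/2}+L^{1/2}/n)\le Cr_n\max(a_j,b).$$
Outside an event of probability at most $C(r_n/b)^6$, we therefore have $|\hat a_j^2-a_j^2|\le\max(a_j,b)^2/4$ for all $j$.

It follows that $\hat a_\alpha^2\ge3a^2/4$ and $\hat a_\beta^2\ge3b^2/4$. For $j\in\{\alpha,\beta\}$ this forces $a_j^2\ge b^2/2$, and so $|\hat a_j^2-a_j^2|\le a_j^2/2$. Consequently, for these two indices,
$$a_\alpha^2\ge\frac{a^2}2,\quad a_\beta^2\ge\frac{b^2}2,\quad l_j\le Ca_j^{-1/s},\quad\|F_j-P_{l_j}F_j\|\le\gamma a_j.\tag{4.10}$$

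*The signal.* Condition also on $\hat v^{(1)}$ and $\hat v^{(2)}$, assuming (4.9) and (4.10). Let $M$ be the operator of Lemma 4.4 for the pair $(\alpha,\beta)$. Since
$$\frac{l_\alpha}{na_\alpha^2}\le Cn^{-1}a^{-2-1/s}\le Cn^{-(2s-1)/(4s)},$$
(4.3) with $q$ large shows that $\|P_{l_\alpha}\eta_\alpha^{(3)}\|\le\gamma a_\alpha$ with probability at least $1-C/n$.

The error in $h_\beta$ may be much larger than $a_\beta$. However, only its image under $M$ affects the signal, and (4.3) gives
$$\Pr\{\|MP_{l_\beta}\eta_\beta^{(3)}\|>\gamma a_\beta\|M\|_{\rm HS}\}\le\frac C{nb^2}\le\frac C\kappa .$$
Outside these two exceptional events,
$$\|h_\alpha-F_\alpha\|\le2\gamma a_\alpha,\qquad\|M(h_\beta-F_\beta)\|\le2\gamma a_\beta\|M\|_{\rm HS}.\tag{4.11}$$
Then $\langle h_\alpha,Mh_\beta\rangle$ differs from $\langle F_\alpha,MF_\beta\rangle$ by at most $5\gamma a_\alpha a_\beta\|M\|_{\rm HS}$. By Lemma 4.4 and the choice of $\gamma$,
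$$\operatorname{sign}(\mu-\lambda)\langle G_\mu(v),H_0\rangle\ge\Theta,\qquad\Theta=\tfrac12B^{-4}\delta a_\alpha^2a_\beta^2 .$$

*The noise.* Condition finally on $\hat v^{(3)}$, assuming (4.11). Since $\hat u^\mu\in S$, we have $\langle\hat u^\mu,\Pi_KH_0\rangle=\langle\hat u^\mu,H_0\rangle$. By Lemma 4.3, this differs from $\langle G_\mu(v),H_0\rangle$ by an error with mean square at most $C\|H_0\|^2/n$. If $\Pi_KH_0\ne0$, then also $E\hat\sigma^2\le C\|H_0\|^2/n$.

The event in (2.3) requires either the absolute error or $z\hat\sigma$ to be at least $\Theta/2$. If $\Pi_KH_0=0$, the first of these is certain. In both cases the conditional probability of the event is at most
$$C(1+z^2)\|H_0\|^2/(n\Theta^2).$$
On (4.11) we have $\|H_0\|\le2a_\alpha\|h_\beta\|$. On averaging over $\hat v^{(3)}$, (4.3) gives $E\|h_\beta\|^2\le C(a_\beta^2+l_\beta/n)$. Apart from the neglected events, the probability in (2.3) is thus at most
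$$\frac{C(1+z^2)}{n\delta^2a_\alpha^2a_\beta^2}\Big(1+\frac{l_\beta}{na_\beta^2}\Big)\le\frac{C(1+z^2)}{\delta^2\kappa},$$
by (4.10). This proves (2.3).

Lastly, $|\hat\lambda-\lambda|\le\int_0^1\mathbf 1\{(\mu-\lambda)T(\mu)\le0\}\,d\mu$. By Fubini's theorem and (2.3) with $z=0$,
$$E|\hat\lambda-\lambda|\le2\int_0^1\min\{1,C/(\kappa y^2)\}\,dy ,$$
which gives (2.4). ∎

**PROOF OF THEOREM 3.** We place random signs on small bumps, as in Ingster (1993). The weaker lag effect may itself be detectable, so both hypotheses must be mixtures. Robins *et al.* (2009) compared two such mixtures for independent data. Here we compare their one-step predictive densities.

*The models.* Put
$$\Lambda(\lambda,y,z)=\lambda^{-1}\log(e^{\lambda y}+e^{\lambda z}-1),\qquad\Lambda(0,y,z)=y+z .$$
This function is smooth for $\lambda\in[0,1]$ and $(y,z)$ near the origin. It satisfies
$$G_\lambda(e^\Lambda)=G_\lambda(e^y)+G_\lambda(e^z),\qquad\Lambda(\lambda,y,0)=y,\qquad\Lambda(\lambda,0,z)=z.\tag{4.12}$$
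Let $\psi$ be smooth and supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|=2$. With $l=\lfloor(c_1/b)^{1/s}\rfloor$ and $\omega\in\{-1,1\}^l$, define
$$f=a\psi,\qquad g_\omega(y)=b\sum_{k=1}^l\omega_k\psi(ly-k+1),$$
$$m=0,\qquad\log v(x)=\Lambda\{\lambda,f(x_1),g_\omega(x_2)\}.$$
The Hölder norms of $f$ and $g_\omega$ are at most $Cc_0$ and $Cc_1$. Choose $c_1$, and then $c_0\le c_1$, small enough that (A2) and (A3) hold, that $0.9\le v\le1.1$, and that the derivatives of $e^\Lambda$ in $y$ and $z$ are at least $1/2$ on the relevant range.

Then $|\nabla_1F_1|\ge|\nabla_1f|/2$, so $a_1\ge a$, and likewise $a_2\ge b$. All these models therefore belong to $\mathcal M_\lambda(a,b)$.

Let $\mathcal P_0$ and $\pi_0$ be the kernel and stationary law obtained when $g_\omega$ is replaced by zero. They do not depend on $\lambda$. The kernel $\mathcal P_0^d$ is minorized on all of $\mathbb R^d$, and it is uniformly within $Cb$ of $\mathcal P^d$ in total variation. Hence
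$$\|\pi-\pi_0\|_{\rm TV}\le Cb+(1-c)\|\pi-\pi_0\|_{\rm TV}.$$
At a cost of $Cb$ in total variation, we may thus start every model from $X_1\sim\pi_0$.

Let $\bar P_\lambda$ be the resulting law of the sample when $\omega$ is uniformly distributed. Total variation distance is at most $(1-e^{-\rm KL})^{1/2}$, where KL is the Kullback–Leibler divergence (Bretagnolle and Huber, 1979). So (2.5) follows once we show, with $\delta=|\lambda-\mu|$, that
$${\rm KL}(\bar P_\lambda,\bar P_\mu)\le C\delta^2(\kappa+na^2b^4).\tag{4.13}$$

*One-step densities.* Let $g$ be $g_\omega$ with all signs positive. Let $\phi_{t,\pm}^\lambda$ be the centred normal density with log-variance $\Lambda\{\lambda,f(Y_{t-1}),\pm g(Y_{t-2})\}$, and put $\mathcal E(x)=e^{-x^2/3}$.

The normal density with log-variance $\Lambda(\lambda,y,z)$ has derivatives in $(\lambda,y,z)$, up to order four, bounded by $C\mathcal E$. By (4.12), its derivative in $\lambda$ vanishes when $y=0$ or $z=0$. The sum of this derivative at $z$ and at $-z$ is moreover even in $z$. Taylor's formula gives
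$$\begin{gathered}|\phi_{t,+}^\mu-\phi_{t,-}^\mu|\le Cb\,\mathcal E,\qquad|\phi_{t,\pm}^\lambda-\phi_{t,\pm}^\mu|\le C\delta ab\,\mathcal E,\\ |\phi_{t,+}^\lambda+\phi_{t,-}^\lambda-\phi_{t,+}^\mu-\phi_{t,-}^\mu|\le C\delta ab^2\mathcal E .\end{gathered}\tag{4.14}$$
All these densities are at least $ce^{-x^2/1.8}$, and $\mathcal E(x)^2e^{x^2/1.8}$ is integrable. Since KL is at most the $\chi^2$ divergence, two mixtures of them that differ by at most $\eta\mathcal E$ have divergence at most $C\eta^2$.

For each fixed $\omega$, the chain rule and (4.14) bound the divergence between the two sample laws by $Cn\delta^2a^2b^2$. By convexity the same bound holds for the mixtures. This proves (4.13) when $nb^{2+1/s}\ge1$. From now on let $nb^{2+1/s}<1$, so that $nb^2/l\le C$.

*Predictive densities.* Let $I_k=[(k-1)/l,k/l)$. The $i$th factor of the likelihood involves only the sign $\omega_k$ for which $Y_{i-2}\in I_k$, if there is one. The signs are therefore independent under the posterior. When $Y_{t-2}\in I_k$, the posterior log-odds of $\omega_k$ given the observations before time $t$ are
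$$\mathcal L_t^\lambda=\sum_{1\le i<t}\mathbf 1\{Y_{i-2}\in I_k\}\,\ell_i^\lambda,\qquad\ell_i^\lambda=\log\frac{\phi_{i,+}^\lambda(Y_i)}{\phi_{i,-}^\lambda(Y_i)} .$$
Put $\mathcal L_t^\lambda=0$ if $Y_{t-2}\notin[0,1)$. Under $\bar P_\lambda$ the predictive density of $Y_t$ is
$$\tfrac12(\phi_{t,+}^\lambda+\phi_{t,-}^\lambda)+\tfrac12\tanh(\mathcal L_t^\lambda/2)(\phi_{t,+}^\lambda-\phi_{t,-}^\lambda).$$
The chain rule and (4.14) now give, with expectations under $\bar P_\lambda$,
$${\rm KL}(\bar P_\lambda,\bar P_\mu)\le C\sum_{t=1}^n\big\{\delta^2a^2b^4+\delta^2a^2b^2E(\mathcal L_t^\lambda)^2+b^2E(\mathcal L_t^\lambda-\mathcal L_t^\mu)^2\big\}.\tag{4.15}$$

*The log-odds.* Condition on the true $\omega$. The derivative of the normal log-density with respect to its log-variance $\vartheta$ is $(Y_i^2e^{-\vartheta}-1)/2$. Its conditional mean is $O(b)$ when $\vartheta$ is within $Cb$ of the true log-variance, as all the values involved here are. A change of sign moves $\vartheta$ by at most $Cb$, and a change from $\lambda$ to $\mu$ moves it by at most $C\delta ab$. Hence both $D_i=\ell_i^\lambda/b$ and $D_i=(\ell_i^\lambda-\ell_i^\mu)/(\delta ab)$ satisfy
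$$|D_i|\le C(1+Y_i^2),\qquad|E(D_i\mid\mathcal F_{i-1})|\le Cb .$$
Given its past, each observation falls in $I_k$ with probability at most $C/l$. The number $N_k$ of times $i\le n$ with $Y_{i-2}\in I_k$ thus has $EN_k\le Cn/l$ and $EN_k^2\le C(n/l+n^2/l^2)$.

Put $\Sigma_{t,k}=\sum_{1\le i\le t-3}\mathbf 1\{Y_{i-2}\in I_k\}D_i$. Separating its martingale part from its drift gives
$$E\Sigma_{t,k}^2\le CEN_k+Cb^2EN_k^2\le Cn/l .$$
Since $\Sigma_{t,k}$ is $\mathcal F_{t-3}$-measurable,
$$E\sum_k\mathbf 1\{Y_{t-2}\in I_k\}\Sigma_{t,k}^2\le\frac Cl\sum_kE\Sigma_{t,k}^2\le Cn/l .$$
The omitted terms $i=t-2$ and $i=t-1$ have bounded second moments. Therefore
$$E(\mathcal L_t^\lambda)^2\le Cb^2(1+n/l),\qquad E(\mathcal L_t^\lambda-\mathcal L_t^\mu)^2\le C\delta^2a^2b^2(1+n/l).$$
So (4.15) is at most $C\delta^2na^2b^4(1+n/l)$. Since $1/l\le Cb^{1/s}$, this proves (4.13), and hence (2.5).

*Estimation.* Let $s>1/2$, and take $\lambda=0$ and $\mu=c\min(1,\kappa^{-1/2})$. By (2.7), the bound (2.5) is at least $1/2$ when $c$ and $c_0$ are small. Any estimator defines a test by comparison with $\mu/2$, so its maximal risk is at least $\mu/8$. This is the lower bound in (2.6). The upper bound follows from (2.4), because $\kappa_n$ increases in both arguments. ∎

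## REFERENCES

ABRAMOVICH, F., DE FEIS, I. and SAPATINAS, T. (2009) Optimal testing for additivity in multiple nonparametric regression. *Ann. Inst. Stat. Math.* 61, 691–714.

BICKEL, P. J. and RITOV, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–93.

BOX, G. E. P. and COX, D. R. (1964) An analysis of transformations. *J. R. Stat. Soc. B* 26, 211–52.

BRETAGNOLLE, J. and HUBER, C. (1979) Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47, 119–37.

CHEN, R., LIU, J. S. and TSAY, R. S. (1995) Additivity tests for nonlinear autoregression. *Biometrika* 82, 369–83.

CHEN, X. and CHRISTENSEN, T. M. (2015) Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Economet.* 188, 447–65.

EUBANK, R. L., HART, J. D., SIMPSON, D. G. and STEFANSKI, L. A. (1995) Testing for additivity in nonparametric regression. *Ann. Stat.* 23, 1896–1920.

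GOZALO, P. L. and LINTON, O. B. (2001) Testing additivity in generalized nonparametric regression models with estimated parameters. *J. Economet.* 104, 1–48.

HAIRER, M. and MATTINGLY, J. C. (2011) Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Basel: Birkhäuser, pp. 109–17.

HALL, P. and HEYDE, C. C. (1980) *Martingale Limit Theory and its Application*. New York: Academic Press.

HIGGINS, M. L. and BERA, A. K. (1992) A class of nonlinear ARCH models. *Int. Econ. Rev.* 33, 137–58.

HOROWITZ, J. L. and MAMMEN, E. (2007) Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Stat.* 35, 2589–2619.

INGSTER, YU. I. (1993) Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Stat.* 2, 85–114, 171–89, 249–68.

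KIM, W. and LINTON, O. (2004) The LIVE method for generalized additive volatility models. *Economet. Theory* 20, 1094–1139.

LEVINE, M. and LI, J. (2012) A simple additivity test for conditionally heteroscedastic nonlinear autoregression. *Comput. Stat. Data Anal.* 56, 2421–29.

LINTON, O. and NIELSEN, J. P. (1995) A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* 82, 93–100.

LINTON, O., SPERLICH, S. and VAN KEILEGOM, I. (2008) Estimation of a semiparametric transformation model. *Ann. Stat.* 36, 686–718.

MAITY, A., CARROLL, R. J., MAMMEN, E. and CHATTERJEE, N. (2009) Testing in semiparametric models with interaction, with applications to gene–environment interactions. *J. R. Stat. Soc. B* 71, 75–96.

NEWEY, W. K. and ROBINS, J. M. (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

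ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009) Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–21.

SMOLYAK, S. A. (1963) Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4, 240–43.

SPERLICH, S., TJØSTHEIM, D. and YANG, L. (2002) Nonparametric estimation and testing of interaction in additive models. *Economet. Theory* 18, 197–251.

STONE, C. J. (1985) Additive regression and other nonparametric models. *Ann. Stat.* 13, 689–705.

TJØSTHEIM, D. and AUESTAD, B. (1994) Nonparametric identification of nonlinear time series: projections. *J. Am. Stat. Assoc.* 89, 1398–1409.

TROPP, J. A. (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

TUKEY, J. W. (1949) One degree of freedom for non-additivity. *Biometrics* 5, 232–42.

YANG, L., HÄRDLE, W. and NIELSEN, J. P. (1999) Nonparametric autoregression with multiplicative volatility and additive mean. *J. Time Ser. Anal.* 20, 579–604.
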